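# Ranking of the ESFS and FSFS Policies in Age of Information for Any Number of Identical Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N\ge2$ Poisson sources that share a non-preemptive server with a common exponential service time, each source keeping its freshest packet in a one-packet buffer. Gamgam and Akar observed numerically, for up to five sources, that Earliest Served First Serve (ESFS) gives a lower Age of Information (AoI) than First Source First Serve (FSFS).

For identical sources, we prove that the average AoI is strictly lower under ESFS for every $N$ and every load, and that the two ages are ordered in the increasing concave order. The age violation probability of ESFS is strictly lower at all sufficiently small and all sufficiently large thresholds, and it never exceeds that of FSFS by more than $1/N$. It is strictly lower at every threshold when the per-source arrival rate is at least twice the service rate. At a fixed load above one, we obtain both AoI distributions in closed form as $N\to\infty$. The gain in average AoI is then about 15% at load 1.6.

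For unequal arrival rates, ESFS retains the lower average violation probability at large thresholds if some source is no faster than the server. However, a two-source example shows that FSFS can be better at small thresholds.

## 1 Introduction

The Age of Information (AoI) of a source is the time elapsed since the generation of its freshest packet received by the monitor [1], [2]. When several sources share a server, their ages depend on the order of service. Schedulers that read no time stamps and know no traffic parameters are attractive for simple devices, so it is useful to know which of them to prefer.

In this paper, we study the Single Buffer Per-Source Queueing (SBPSQ) system of Gamgam and Akar [3] with a common service rate. Source-$n$, $n=1,\dots,N$, generates packets according to an independent Poisson process with rate $\lambda_n>0$. Service is non-preemptive and exponentially distributed with unit mean, so the load is $\rho=\sum_n\lambda_n$. A packet that finds the server idle enters service at once. Otherwise, it is written to the buffer of its source, overwriting any packet there. The load is called *balanced* when $\lambda_n=\lambda$ for all $n$. Two policies are considered:

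- First Source First Serve (FSFS) serves the buffers in the order in which they became full.
- Earliest Served First Serve (ESFS), proposed in [3], serves the full buffer whose source entered service least recently.

The AoI distributions are computed in [3] from matrices whose size grows factorially with $N$, and ESFS is found to be the better policy in examples with $N\le5$. We ask whether this ranking holds in general. The answer is not evident, since ESFS spaces the services of a source more evenly but also allows a waiting packet to be overtaken while it ages.

Our contributions are as follows:

- For balanced load, every $N\ge2$ and every $\lambda$, ESFS has a strictly lower average AoI than FSFS. It is also no worse for any nondecreasing concave age penalty (Theorem 1).
- For balanced load, the AoI under ESFS is stochastically smaller than the AoI under FSFS plus one service time. The extra service time is not needed at small or large thresholds, nor at any threshold when $\lambda\ge2$ (Theorem 2).
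- For a fixed balanced load $\rho>1$, we find the limits of both distributions as $N\to\infty$. Beyond an explicit threshold, the limiting violation probability of ESFS is the least possible for any policy, and that of FSFS is $e^{\rho-1}$ times larger (Theorem 3).
- For arbitrary rates, ESFS is better at large thresholds for every source with $\lambda_n\le1$ (Theorem 4). However, its average violation probability can exceed that of FSFS (Theorem 5).

Two cases are not settled here: the exact ranking at intermediate thresholds for balanced load with $\lambda<2$, and the ranking in average AoI for unbalanced load.

Section 2 reviews related work, and Section 3 derives a representation of the AoI distribution. Sections 4 and 5 treat balanced and unbalanced load, respectively. Numerical examples are given in Section 6, and Section 7 concludes.

## 2 Related Work

Exact comparisons of multi-source schedulers are mostly available when the waiting packets are equally fresh. Maximum Age First scheduling is shown to be optimal for symmetric networks with periodic arrivals in [4], for synchronized arrivals in [5], and for generate-at-will sources in [6]. These arguments use the fact that the served source becomes the youngest. As noted in [5], this fails for asynchronous arrivals. For independent random arrivals, an index policy is derived in [7], and approximation guarantees are obtained in [8], [9]. Such guarantees do not rank two given policies.

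The closest studies are those on SBPSQ, whose benefits are demonstrated in [10]. For two sources, the average AoI of FSFS is derived in [11], and probabilistic scheduling is analyzed in [12]. The reference [3] treats both FSFS and ESFS and compares them numerically. We are not aware of an earlier proof of their ranking for general $N$.

Our proofs use some known ideas. Expressing the stationary AoI as the time until a fresh packet is delivered is standard; see [13] for a recent use. The variable $Y$ below is distributed as the age of served information of [5]. Lemma 2 uses the reversibility behind the arrival theorem for finite-source queues [14]. Lemma 3 starts from the classical extremal property of first-come first-served order [15].

## 3 A Representation of the AoI Distribution

### 3.1 Notation

Services end at the points, called *ticks*, of a unit-rate Poisson process. A source is *selected* when its packet enters service, and it is *full* or *empty* according to the state of its buffer. ESFS keeps a list of the sources, chooses the first full one at each tick, and moves every selected source to the end of the list.

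The superscripts $\mathrm E$ and $\mathrm F$ refer to ESFS and FSFS. The stationary AoI of source-$n$ is $\Delta_n$, and the average age violation probability is $\Theta(x)=\frac1N\sum_n\Pr\{\Delta_n>x\}$.

Let $\Gamma_j$ be a sum of $j$ independent unit exponentials, with $\Gamma_0=0$, and let $H_j(y)=\Pr\{\Gamma_j>y\}$ for real $y$. For $j\ge1$, the function $e^yH_j(y)$ is nondecreasing, so
$$H_j(y-v)\le e^vH_j(y),\qquad v\ge0. \tag{1}$$

Let the system be stationary at time 0. Let $X_n$ be the first arrival time of source-$n$ after 0, and let $Y_n$ be the first time at which a source-$n$ packet generated after 0 is selected. No other source is selected twice while source-$n$ waits, so $Y_n\le X_n+\Gamma_N$.

The age at time $x$ is at most $x$ exactly when a packet generated after 0 has been delivered by then. Hence $\Delta_n$ is distributed as $Y_n+S$, where $S$ is an independent unit exponential, and
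$$\Pr\{\Delta_n>x\}=e^{-x}+\int_0^xe^{-(x-t)}\Pr\{Y_n>t\}\,dt. \tag{2}$$

### 3.2 Decomposition for Balanced Load

From here to the end of Section 4, the load is balanced and the source index is dropped. Let $K(t)$ be the number of full buffers, with $K(t)=-1$ when the server is idle. In state $k$, there are $\varepsilon_k=N-\max(k,0)$ empty sources.

Under either policy, $K$ is the birth-death chain on $\{-1,\dots,N\}$ with birth rates $\lambda\varepsilon_k$ and unit death rates. We denote its generator by $Q$ and its stationary row vector by $\pi$. The corresponding chain for $N-1$ sources is $\tilde K$, with generator $\tilde Q$ and birth rates $\lambda(\varepsilon_k-1)$.

A source is *old* at time $u$ if it was full at time 0 and has not been selected since. For $P\in\{\mathrm E,\mathrm F\}$, we define the following quantities:

- $U^P_k(y)$ is the expected number of sources not selected in $(0,y]$, given $K(0)=k$.
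- $R^P_k(y)$, $0\le k<N$, is the probability that a source which has just been selected, leaving $k$ full buffers, is not selected again within time $y$.
- $\sigma^P_k(u)$, $0\le k<N$, is the probability that $K(u)=k+1$ and the source next in line is old. We set $\sigma^P_{-1}=\sigma^P_N=0$.

The first two quantities depend on the initial state only through $k$. For FSFS, this follows by relabeling the sources. For ESFS, the sources not yet selected have priority over the rest. Therefore the numbers of full and of empty sources among them, together with $K$, form a Markov chain that does not involve the order of the list. The same holds for the sources ahead of a tagged source that has just been selected, once the state of the tagged buffer is included.

We treat $\sigma$ as a row vector and $U,R$ as column vectors. For two policies $A$ and $P$, define
$$J^{AP}(t)=\pi U^P(t)+\int_0^te^{-\lambda u}\sigma^A(u)R^P(t-u)\,du. \tag{3}$$

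**Lemma 1.** *For each policy $P$, we have $N\Pr\{Y^P>t\}=J^{PP}(t)$.*

*Proof.* A source has $Y>t$ in two disjoint cases. In the first, it is not selected in $(0,t]$. In the second, it is selected as an old source at some $u\le t$, has had no arrival in $(0,u)$, and is not selected again by $t$.

Old sources are selected at time $u$, leaving $k$ full buffers, at rate $\sigma^P_k(u)$. Arrivals to a full buffer do not affect the schedule, so their absence contributes the factor $e^{-\lambda u}$. Summing over the sources gives (3). ∎

Under FSFS all empty sources are alike, and
$$R^{\mathrm F}_k(y)=\Pr\{T_k>y\},\qquad T_k=X+\Gamma_{\tilde K(X)+1},\quad \tilde K(0)=k. \tag{4}$$
Here $X$ is exponential with rate $\lambda$, and $X$, $\tilde K$ and $(\Gamma_j)$ are independent. We use (4) for $k=-1$ as well. Conditioning on the first event gives
$$\dot R^{\mathrm F}_k=(\tilde QR^{\mathrm F})_k+\lambda(H_{k+1}-R^{\mathrm F}_k),\qquad R^{\mathrm F}_k(0)=1. \tag{5}$$

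## 4 Balanced Load

We pass from $J^{\mathrm{EE}}$ to $J^{\mathrm{FF}}$ in two steps. The first changes $(U,R)$, which describes the spacing of selections. The second changes $\sigma$, which describes when the old sources are cleared.

### 4.1 Spacing of the Selections

**Lemma 2.** *For $A\in\{\mathrm E,\mathrm F\}$ and every $t>0$, we have $J^{A\mathrm E}(t)<J^{A\mathrm F}(t)$.*

*Proof.* Let $h_k=\sum_{j=1}^kH_j$, with $h_k=0$ for $k\le0$. To evaluate $U^{\mathrm E}_k$, we may place the full sources at the head of the list. Then $U^{\mathrm E}_N=U^{\mathrm F}_N=h_N$, and for $k<N$,
$$U^{\mathrm F}_k=h_k+\varepsilon_kR^{\mathrm F}_k,\qquad U^{\mathrm E}_k=h_k+\varepsilon_k\bar R_k.$$
Here $\bar R_k(y)$ is the probability of not being selected by time $y$ under ESFS, averaged over the initially empty sources. Put
$$g_k=R^{\mathrm F}_k-\bar R_k\quad(-1\le k<N),\qquad d_k=R^{\mathrm E}_k-\bar R_k\quad(0\le k<N).$$

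*(i) We have $d_k\ge0$, and $d_0(y)>0$ for $y>0$.*

Take two empty sources $m,n$ that are adjacent in the list. Run the system with each of their two orders, using the same arrivals and ticks. The two runs agree until one of $m,n$ is selected. If only one of them has a packet at that instant, both runs select it and coincide afterwards. If both have packets, then $m$ is selected at once in the run in which it is ahead, and later in the other run.

Since the sources are identical, the probability of not being selected by time $y$ is therefore nondecreasing along the empty part of the list. For the last source this probability is $R^{\mathrm E}_k(y)$, which gives $d_k\ge0$.

For $k=0$, there is a positive probability that exactly $m$ and $n$ fill before the first tick and that $(0,y]$ contains exactly one tick. Hence $d_0(y)>0$.

*(ii) An equation for $g$.*

When a source is selected, it is no longer counted in $U$. Conditioning on the first event gives, under either policy,
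$$\dot U_k=(QU)_k-\begin{cases}R_{k-1},&k\ge1,\\0,&k=0,\\N\lambda R_0,&k=-1.\end{cases}$$
Subtract the equations of the two policies, using $U^{\mathrm F}_k-U^{\mathrm E}_k=\varepsilon_kg_k$ and $R^{\mathrm F}_k-R^{\mathrm E}_k=g_k-d_k$. For $1\le k<N$, this gives
$$\varepsilon_k\dot g_k=\lambda\varepsilon_k\big[(\varepsilon_k-1)g_{k+1}-\varepsilon_kg_k\big]+(\varepsilon_k+1)g_{k-1}-\varepsilon_kg_k-(g_{k-1}-d_{k-1}).$$
The rows $k=0$ and $k=-1$ are obtained in the same way, and together they read
$$\dot g=(\tilde Q-\lambda I)g+f,\qquad f_{-1}=\lambda d_0,\quad f_0=0,\quad f_k=\frac{d_{k-1}}{\varepsilon_k}\ \ (k\ge1).$$
Since $g(0)=0$, we obtain
$$g(t)=\int_0^te^{-\lambda u}e^{\tilde Qu}f(t-u)\,du\ge0.$$
Let $p_k=\pi_k\varepsilon_k$. Then (3) and $g\ge0$ yield
$$J^{A\mathrm F}(t)-J^{A\mathrm E}(t)\ge\int_0^te^{-\lambda u}\Big[p\,e^{\tilde Qu}f(t-u)-\sigma^A(u)\,d(t-u)\Big]du. \tag{6}$$

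*(iii) The integrand in (6) is positive.*

Let $s_k(u)$ be the probability that $K$, started at $k$, stays positive on $[0,u]$. It is nondecreasing in $k$. An old source can be present at time $u$ only if $K$ was positive on $[0,u]$. Hence, by the reversibility of $K$,
$$\sigma^A_{k-1}(u)\le\pi_ks_k(u).$$

For $0\le k\le N-2$, we have $p_k\lambda(\varepsilon_k-1)=\pi_{k+1}\varepsilon_{k+1}=p_{k+1}$. Thus $p$ satisfies detailed balance for $\tilde Q$ on $\{0,\dots,N-1\}$. Moreover, until $\tilde K$ hits $-1$, the process $\tilde K+1$ has the transition rates of $K$. Keeping only the paths that avoid $-1$ and reversing them, we get for $1\le k<N$
$$(p\,e^{\tilde Qu})_k\ge p_ks_{k+1}(u)\ge\varepsilon_k\pi_ks_k(u)\ge\varepsilon_k\sigma^A_{k-1}(u).$$

Consequently, the $k$th term of $p\,e^{\tilde Qu}f$ is at least $\sigma^A_{k-1}d_{k-1}$. This covers all of $\sigma^Ad$, because $d_{N-1}=0$. The remaining term $(p\,e^{\tilde Qu})_{-1}\lambda d_0(t-u)$ is positive for $u<t$. ∎

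### 4.2 Clearing of the Old Sources

Let $O(u)$ be the number of old sources at time $u$, and define
$$\delta_k(u)=\mathbb E^{\mathrm E}[O(u);K(u)=k]-\mathbb E^{\mathrm F}[O(u);K(u)=k],\qquad\bar\delta(u)=\sum_k\delta_k(u).$$

**Lemma 3.** *We have $\delta_k\ge0$ for all $k$, $\delta_k=0$ for $k\le0$, and $\bar\delta(u)>0$ for $u>0$. For every continuously differentiable vector $\theta=(\theta_{-1},\dots,\theta_N)$,*
$$\int_0^te^{-\lambda u}(\sigma^{\mathrm F}-\sigma^{\mathrm E})(u)\,\theta(t-u)\,du=e^{-\lambda t}\delta(t)\theta(0)+\int_0^te^{-\lambda u}\delta(u)(\mathcal L\theta)(t-u)\,du, \tag{7}$$
*where $\mathcal L\theta=\dot\theta+\lambda\theta-Q\theta$.*

*Proof.* If $K$ has made $j$ downward jumps by time $u$, then $O(u)\ge(K(0)-j)^+$, with equality under FSFS. The path of $K$ has the same law under both policies, so $\delta_k\ge0$. There are no old sources when $K(u)\le0$.

Under ESFS, the inequality for $O(u)$ is strict with positive probability. For example, suppose that only the source in service is full at time 0, that another source then fills, and that exactly one tick follows by time $u$. Hence $\bar\delta(u)>0$.

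The count $O$ drops by one exactly when an old source is selected. Therefore $\dot\delta=\delta Q+\sigma^{\mathrm F}-\sigma^{\mathrm E}$ and $\delta(0)=0$. Integrating the derivative of $e^{-\lambda u}\delta(u)\theta(t-u)$ over $[0,t]$ gives (7). ∎

### 4.3 Average AoI

**Theorem 1.** *For balanced load, every $N\ge2$ and every $\lambda>0$,*
$$\mathbb E[\Delta^{\mathrm E}]<\mathbb E[\Delta^{\mathrm F}].$$
*Moreover, $\mathbb E[c(\Delta^{\mathrm E})]\le\mathbb E[c(\Delta^{\mathrm F})]$ for every nondecreasing concave $c:[0,\infty)\to\mathbb R$.*

*Proof.* Let $r_k(y)=\int_0^yR^{\mathrm F}_k(v)\,dv=\mathbb E[\min(T_k,y)]$ for $k<N$, and set $r_N=r_{N-1}$. Let $m_j(y)=\mathbb E[\min(\Gamma_j,y)]$.

The birth rates of $\tilde K$ are nonincreasing in the state, and its death rates are constant. Hence two copies started at $k$ and $k+1$ can be coupled so that their difference stays in $\{0,1\}$. By (4), we may then take $T_{k+1}\le T_k+S$. This gives
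$$r_{k+1}-r_k\le m_1\le m_{k+1},\qquad 1\le k<N.$$

For $1\le k<N$, we have $(Qr)_k=(\tilde Qr)_k+\lambda(r_{k+1}-r_k)$. Integrating (5) therefore yields
$$(\mathcal Lr)_k=1+\lambda\big[m_{k+1}-(r_{k+1}-r_k)\big]\ge1.$$
Also, $(\mathcal Lr)_N=\dot r_N+\lambda r_N\ge0$. Applying (7) with $\theta=r$, we obtain
$$\int_0^t\big(J^{\mathrm{FF}}-J^{\mathrm{EF}}\big)(v)\,dv=\int_0^te^{-\lambda u}(\sigma^{\mathrm F}-\sigma^{\mathrm E})(u)\,r(t-u)\,du\ge0.$$
By Lemma 1,
$$N\big(\mathbb E[\min(Y^{\mathrm F},t)]-\mathbb E[\min(Y^{\mathrm E},t)]\big)\ge\int_0^t\big(J^{\mathrm{EF}}-J^{\mathrm{EE}}\big)(v)\,dv.$$

By Lemma 2, the right side is positive and increasing in $t$. Letting $t\to\infty$ gives the strict inequality of the means. The ordering of $\mathbb E[\min(\cdot,t)]$ for all $t$ characterizes the increasing concave order, and this order is preserved by adding the independent variable $S$ [16, Sec. 4.A]. ∎

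### 4.4 Age Violation Probability

**Theorem 2.** *Let the load be balanced and $N\ge2$.*

*(a) For all $\lambda$ and $x$, with $S$ an independent unit exponential,*
$$\Theta^{\mathrm E}(x)\le\Pr\{\Delta^{\mathrm F}+S>x\}\le\Theta^{\mathrm F}(x)+1/N.$$

*(b) If $\lambda\ge2$, then $\Theta^{\mathrm E}(x)<\Theta^{\mathrm F}(x)$ for every $x>0$.*

*(c) For every $\lambda$, $\Theta^{\mathrm E}(x)<\Theta^{\mathrm F}(x)$ for all sufficiently small $x>0$ and all sufficiently large $x$.*

*Proof of (a).* Let $K^*$ have the rates of $K$, except that its birth rate in states $-1$ and $0$ is $\lambda(N-1)$. In any state, the birth rate of $K^*$ is at least that of $\tilde K$. Its birth rate in state $j+1$ equals that of $\tilde K$ in state $j$. From a common initial state, the two chains can therefore be coupled so that $\tilde K\le K^*\le\tilde K+1$.

Define $\theta_k$, $-1\le k\le N$, by (4) with $K^*$ in place of $\tilde K$. The coupling gives
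$$R^{\mathrm F}_k(y)\le\theta_k(y)\le\Pr\{T_k+S>y\},\qquad k<N.$$
The analogue of (5) gives $(\mathcal L\theta)_k=\lambda H_{k+1}\ge0$ for $k\ge1$. By Lemmas 1–3,
$$N\Pr\{Y^{\mathrm E}>t\}\le J^{\mathrm{EF}}(t)\le\pi U^{\mathrm F}(t)+\int_0^te^{-\lambda u}\sigma^{\mathrm F}(u)\theta(t-u)\,du\le N\Pr\{Y^{\mathrm F}+S>t\}.$$
The last step uses the two cases in the proof of Lemma 1. Adding a further service time gives the first inequality in (a).

Each source is selected at the stationary rate $(1-\pi_{-1})/N$. Hence the densities of $Y^{\mathrm F}$ and $\Delta^{\mathrm F}$ are at most $1/N$, and $\Pr\{x-S<\Delta^{\mathrm F}\le x\}\le1/N$. This is the second inequality.

*Proof of (b).* We first bound $R^{\mathrm E}_k$ from above for $\lambda>1$. Tag the source just selected, and let the first tick occur at time $v$.

If the tagged source is full by time $v$, it is selected within $N-1$ further ticks. Otherwise, which has probability $e^{-\lambda v}$, its next packet finds either an idle server or another source behind it in the list. That packet waits at most $N-1$ ticks. By (1), we have $\Pr\{X+\Gamma_{N-1}>y\}\le\frac{\lambda}{\lambda-1}H_{N-1}(y)$. Averaging over $v$ and using (1) again,
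$$R^{\mathrm E}_k(y)\le H_N(y)+\frac1{\lambda-1}\int_0^\infty e^{-(1+\lambda)v}H_{N-1}(y-v)\,dv\le H_N(y)+\frac{H_{N-1}(y)}{\lambda(\lambda-1)}. \tag{8}$$
For $\lambda\ge2$, this gives $R^{\mathrm E}_k\le\frac32H_N$ for all $k$.

For a lower bound, let $\lambda\ge2$ and $k\ge1$. Let $\mathcal A$ be the event that, for each $j\le N-1$, at least $j$ of the other sources were initially full or have had an arrival by the $j$th tick. On $\mathcal A$, the tagged source is not selected before the $N$th tick.

The condition can fail only at some $j\ge2$. In that case, $m=N-j$ of the at most $N-2$ other initially empty sources have no arrival during $j$ intertick times. This has probability at most
$$\binom{m+j-2}{m}(1+m\lambda)^{-j}\le(m+1)^{j-2}(1+m\lambda)^{-j}\le(2m+1)^{-2}.$$
Since $\sum_{m\ge1}(2m+1)^{-2}<\sum_{m\ge1}\frac1{4m(m+1)}=\frac14$, we have $\Pr\{\mathcal A\}\ge\frac34$.

The conditional probability of $\mathcal A$ given the intertick times is nondecreasing in them. So is the indicator that the $N$th tick comes after $y$. Nondecreasing functions of independent variables are nonnegatively correlated [17], and hence $R^{\mathrm E}_k\ge\frac34H_N$ for $k\ge1$.

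Now fix $t>0$ and suppose $K(0)\ge1$. Let $t_1<t_2<\cdots$ be the ticks, let $K_j$ be the state just after $t_j$, and let $\zeta$ be the first $j$ with $K_j=0$. Define
$$M_j=\begin{cases}e^{-\lambda t_j}R^{\mathrm E}_{K_j}(t-t_j),&j\le\zeta\text{ and }t_j\le t,\\0,&\text{otherwise.}\end{cases}$$
If $j<\zeta$ and $y=t-t_j\ge0$, the conditional mean of $M_{j+1}$ given the past is at most
$$e^{-\lambda t_j}\int_0^ye^{-(1+\lambda)v}\,\tfrac32H_N(y-v)\,dv\le e^{-\lambda t_j}\frac{3}{2\lambda}H_N(y)\le M_j.$$
In all other cases $M_{j+1}=0$. Thus $(M_j)$ is a supermartingale.

For $i\le K(0)$, the $i$th selection of an old source occurs at tick $i$ under FSFS. Under ESFS, it occurs at a stopping index $\nu_i$ with $i\le\nu_i\le\min(N,\zeta)$. The joint law of $K(0)$ and $(M_j)$ is the same under both policies, so optional stopping gives
$$J^{\mathrm{FE}}(t)-J^{\mathrm{EE}}(t)=\mathbb E\Big[\sum_{i=1}^{K(0)}(M_i-M_{\nu_i})\Big]\ge0.$$
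By Lemma 2, $J^{\mathrm{EE}}\le J^{\mathrm{FE}}<J^{\mathrm{FF}}$. Now (b) follows from (2).

*Proof of (c).* The function $\bar\delta$ is a linear combination of transition probabilities of finite Markov chains, so it is analytic. Since it is positive for $u>0$, we have $\bar\delta(u)\sim au^\ell$ as $u\to0$, for some $a>0$ and some integer $\ell$.

Apply (7) with $\theta_k=R^{\mathrm F}_k$ for $k<N$ and $\theta_N=R^{\mathrm F}_{N-1}$. This gives
$$J^{\mathrm{FF}}(t)-J^{\mathrm{EF}}(t)=at^\ell+O(t^{\ell+1}).$$
Together with Lemma 2 and (2), this proves the claim for small $x$.

For large $x$ and $\lambda\le1$, the claim is a special case of Theorem 4, which is proved independently below. Let $\lambda>1$. Given that $(0,y]$ contains at most $N-1$ ticks, the first tick tends to infinity in probability as $y\to\infty$. All other sources then fill before it with probability tending to one. Together with (8), this shows that $R^{\mathrm E}_k(y)/H_N(y)\to1$.

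Hence $R^{\mathrm E}_k(t-u)/H_N(t)\to e^u$ as $t\to\infty$. By (1) and (8), this ratio is bounded by a constant times $e^u$. Since $\sum_k(\sigma^{\mathrm F}_k-\sigma^{\mathrm E}_k)$ is the derivative of $\bar\delta$, dominated convergence and integration by parts give
$$\frac{J^{\mathrm{FE}}(t)-J^{\mathrm{EE}}(t)}{H_N(t)}\to(\lambda-1)\int_0^\infty e^{-(\lambda-1)u}\bar\delta(u)\,du>0.$$
By Lemma 2, $e^t\big(J^{\mathrm{FF}}(t)-J^{\mathrm{EE}}(t)\big)\to\infty$. The claim follows from (2). ∎

### 4.5 The Many-source Limit

We now show that the advantage of ESFS does not vanish as $N$ grows. Fix $\rho>1$, let $\kappa=1-1/\rho$, and let $\tau\in(\kappa,1)$ be the positive root of
$$\tau+e^{-\rho\tau}/\rho=1.$$
For independent exponentials $Z,Z'$ with rate $\rho$, put
$$T^{\mathrm F}=Z+\kappa,\qquad B^{\mathrm F}=\min(Z',\kappa),$$
$$T^{\mathrm E}=\max(Z,\tau),\qquad B^{\mathrm E}=Z'\,\mathbf 1\{Z'<\tau\}.$$
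Both $T^{\mathrm F}$ and $T^{\mathrm E}$ have unit mean. Let $V^P$ have density $\Pr\{T^P>y\}$, $y\ge0$, and be independent of $B^P$.

**Theorem 3.** *Let $\lambda=\rho/N$ with $\rho>1$ fixed. As $N\to\infty$, $\Delta^P/N$ converges in distribution to $B^P+V^P$, and*
$$\frac{\mathbb E[\Delta^{\mathrm E}]}N\to\frac{\tau^2}2+\frac1\rho-\kappa(1-\tau)(1+\rho\tau),\qquad\frac{\mathbb E[\Delta^{\mathrm F}]}N\to\frac12+\frac1{2\rho^2}+\frac{1-e^{1-\rho}}\rho. \tag{9}$$
*For $x\ge2\tau$,*
$$\Theta^{\mathrm E}(Nx)\to e^{-\rho x},\qquad\Theta^{\mathrm F}(Nx)\to e^{\rho-1}e^{-\rho x}. \tag{10}$$

*Proof.* Measure time in units of $N$. For $k\ge0$, $\pi_k$ is proportional to $(N/\rho)^{N-k}/(N-k)!$, and $\pi_{-1}=\pi_0/\rho$. Hence $K/N\to\kappa$ in probability, both in steady state and at a typical selection.

The fluid drift $\rho(1-x)-1$ vanishes at $x=\kappa$. By the law of large numbers for density-dependent chains [18], $K/N$ and $\tilde K/N$, started at $\kappa+o(1)$, converge to $\kappa$ uniformly on bounded intervals in probability. In particular, the probability of idling in such an interval tends to zero.

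Consider a source just selected with $K/N\to\kappa$, and let $Z$ be the time of its next arrival. Under FSFS, it then waits $\kappa+o(1)$, so the time to its next selection converges to $T^{\mathrm F}$.

Under ESFS, count the other sources that were initially full or have had an arrival by time $y$, and subtract the number of ticks. Divided by $N$, this difference converges in probability, uniformly on bounded intervals, to
$$1-y-e^{-\rho y}/\rho.$$
This function is strictly decreasing and vanishes at $\tau$. In the absence of idling, a tick finds no full source ahead of the tagged one exactly when the difference reaches a new negative minimum. So, for any $\eta>0$, with probability tending to one there is no such tick before $\tau-\eta$, and there is one within $\eta$ after $\max(Z,\tau)$. Thus the time to the next selection converges to $T^{\mathrm E}$.

If the buffer has been full for a time $w$, the selected packet has age distributed as $\min(w,Z')$. For FSFS, $w\to\kappa$, which gives $B^{\mathrm F}$. For ESFS, $w\to(\tau-Z)^+$, and
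$$\Pr\{\min((\tau-Z)^+,Z')>v\}=e^{-\rho v}-e^{-\rho\tau},\qquad0\le v<\tau,$$
which gives $B^{\mathrm E}$.

Let $B$ be the packet age at a typical selection, and let $T$ be the time to the next selection of the same source. Since $T$ depends on the past only through $K$, the variables $B$ and $T$ are asymptotically independent. The variable $Y$ is distributed as the stationary age of the last selected packet. The Palm inversion formula therefore gives
$$\Pr\{Y/N\le x\}=(1-\pi_{-1})\,\mathbb E[\min(T,(x-B)^+)]\to\Pr\{B^P+V^P\le x\}.$$

The term $S/N$ is negligible. The means converge because $\Delta$ is stochastically bounded by $X+\Gamma_{N+1}$, which makes $\Delta/N$ uniformly integrable. Evaluating $\mathbb E[B^P]+\mathbb E[(T^P)^2]/2$ gives (9).

Finally, $B^P\le\tau$ and $\mathbb E[e^{\rho B^P}]=\rho$ for both policies. For $y\ge\tau$, we have $\Pr\{V^{\mathrm E}>y\}=e^{-\rho y}/\rho$ and $\Pr\{V^{\mathrm F}>y\}=e^{\rho-1}e^{-\rho y}/\rho$. These facts give (10). ∎

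**Remark.** Under any policy, the age exceeds $Nx$ if the source has generated no packet during the last $Nx$ time units. This has probability $e^{-\rho x}$. Hence no scheduler, even an age-aware one, improves on the ESFS limit in (10).

## 5 Unbalanced Load

In this section the arrival rates are arbitrary, while the service rate is still common and equal to one.

### 5.1 Large Thresholds

**Theorem 4.** *Let $N\ge2$. For every source with $\lambda_n\le1$,*
$$\lim_{x\to\infty}\frac{\Pr\{\Delta^{\mathrm E}_n>x\}}{\Pr\{\Delta^{\mathrm F}_n>x\}}<1.$$
*If $\min_n\lambda_n\le1$, then $\Theta^{\mathrm E}(x)<\Theta^{\mathrm F}(x)$ for all sufficiently large $x$.*

*Proof.* Let $W(u)$ have the law of $Y_n-X_n$ given $X_n=u$. Then $W(u)$ is stochastically bounded by $\Gamma_N$, and
$$e^{\lambda_nx}\Pr\{\Delta_n>x\}=1+\lambda_n\int_0^xe^{\lambda_ny}\Pr\{W(x-y)+S>y\}\,dy. \tag{11}$$

Given $X_n=u$, source-$n$ is silent on $(0,u)$. As $u\to\infty$, its initial packets leave, and the other sources approach the steady state of the system without source-$n$. Under ESFS, source-$n$ also reaches the head of the list.

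Therefore $W(u)$ converges in total variation to $\Gamma_D$. Here $D^{\mathrm F}$ is the number of packets in the reduced FSFS system, including the one in service. The variable $D^{\mathrm E}$ is the indicator that the reduced ESFS system is busy.

Let $\rho'=\rho-\lambda_n$. The busy probability $\mathbb E[D^{\mathrm E}]$ equals the throughput of the reduced system. Since that system sometimes idles and sometimes overwrites packets, $\mathbb E[D^{\mathrm E}]<\min(1,\rho')$. Under FSFS, the probabilities of $D^{\mathrm F}=0,1,2$ are in the ratio $1:\rho':\rho'^2$. Hence
$$\mathbb E[D^{\mathrm F}]\ge\frac{\rho'+2\rho'^2}{1+\rho'+\rho'^2}\ge\min(1,\rho')>\mathbb E[D^{\mathrm E}].$$

If $\lambda_n<1$, put $z=1/(1-\lambda_n)$. By dominated convergence, (11) tends to $z\,\mathbb E[z^D]$. The first claim follows from
$$\mathbb E[z^{D^{\mathrm F}}]\ge1+(z-1)\mathbb E[D^{\mathrm F}]>1+(z-1)\mathbb E[D^{\mathrm E}]=\mathbb E[z^{D^{\mathrm E}}].$$

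If $\lambda_n=1$, then (11) is of exact order $x^{N+1}$ under FSFS, because $\Pr\{D^{\mathrm F}=N\}>0$. Under ESFS, its integrand is at most $e^y[H_2(y)+\eta(x-y)H_{N+1}(y)]$ for a bounded function $\eta$ that vanishes at infinity. So (11) is $o(x^{N+1})$, and the ratio tends to zero.

For the second claim, recall that $\Delta_n$ is stochastically bounded by $X_n+\Gamma_{N+1}$. The tails of sources with rates above the minimum are therefore negligible compared with the FSFS tail of a slowest source. ∎

### 5.2 A Reversal of the Ranking

The advantage of ESFS in violation probability does not extend to all rates and thresholds.

**Theorem 5.** *Let $N=2$, $\lambda_2=1$ and $0<x\le1/6$. Then $\Theta^{\mathrm F}(x)<\Theta^{\mathrm E}(x)$ for all sufficiently large $\lambda_1$.*

*Proof.* The stationary law is that of the finite chain observed just before ticks. As $\lambda_1\to\infty$, its transition probabilities converge to those of the system in which source-1 is refilled instantly. That chain has a single recurrent class, so the stationary laws converge as well.

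In the limiting system, number the services $1,2,\dots$ starting with a service of source-2. Let $G$ be the number of the service during which source-2 next has an arrival, so that $\Pr\{G=j\}=2^{-j}$. A cycle between two selections of source-2 contains $\max(G,2)$ services under ESFS and $G+1$ services under FSFS. The mean cycle lengths are $5/2$ and $3$, respectively.

The probability $\phi$ that source-2 is next in line equals its selection rate. Thus $\phi^{\mathrm E}=2/5$ and $\phi^{\mathrm F}=1/3$.

If source-2 is next in line at time 0, a fresh source-1 packet is delivered at the third tick. Otherwise, it is delivered at the second tick under FSFS, and no earlier under ESFS. Hence
$$\liminf_{\lambda_1\to\infty}\big(\Pr\{\Delta^{\mathrm F}_1\le x\}-\Pr\{\Delta^{\mathrm E}_1\le x\}\big)\ge(\phi^{\mathrm E}-\phi^{\mathrm F})\frac{x^2e^{-x}}2=\frac{x^2e^{-x}}{30}.$$

In the limit the server is always busy, so delivering a fresh source-2 packet requires an arrival followed by two ticks. Thus $\limsup\Pr\{\Delta^{\mathrm E}_2\le x\}\le x^3/6$. Combining the two sources,
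$$\liminf_{\lambda_1\to\infty}2\big(\Theta^{\mathrm E}(x)-\Theta^{\mathrm F}(x)\big)\ge\frac{x^2}{30}\,(e^{-x}-5x)>0,$$
where we used $e^{-x}>1-x\ge5x$. ∎

## 6 Numerical Examples

Table 1 evaluates (9) and (10). Among the listed loads, the reduction in average AoI is largest at $\rho=1.6$, and it shrinks at higher loads. In contrast, the ratio of the violation probabilities for $x\ge2\tau$ grows exponentially with the load.

**Table 1.** Limits as $N\to\infty$ for balanced load.

| $\rho$ | $\tau$ | $\mathbb E[\Delta^{\mathrm E}]/N$ | $\mathbb E[\Delta^{\mathrm F}]/N$ | Reduction | $\Theta^{\mathrm F}(Nx)/\Theta^{\mathrm E}(Nx)$, $x\ge2\tau$ |
|---|---|---|---|---|---|
| 1.2 | 0.589 | 0.890 | 0.998 | 10.9% | 1.22 |
| 1.6 | 0.836 | 0.831 | 0.977 | 15.0% | 1.82 |
| 2 | 0.921 | 0.811 | 0.941 | 13.8% | 2.72 |
| 4 | 0.995 | 0.728 | 0.769 | 5.3% | 20.1 |

## 7 Conclusions

For identical Poisson sources with exponential service, we have proved that ESFS has a lower average AoI than FSFS for every number of sources $N\ge2$ and every load. The proof works with birth-death chains of at most $N+2$ states, so it avoids the factorial state space of the exact models. At a fixed load above one, the gain persists as the number of sources grows. For unequal arrival rates, the ranking in violation probability can depend on the threshold.

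It remains open whether Theorem 2(b) holds for all $\lambda$, and whether ESFS has the lower average AoI for every unbalanced load.

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," arXiv:2007.08564.

[3] E. O. Gamgam and N. Akar, "Exact analytical model of age of information in multi-source status update systems with per-source queueing," arXiv:2110.15024; *IEEE Internet of Things Journal*, vol. 9, no. 20, pp. 20706–20718, 2022.

[4] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," arXiv:1801.01803.

[5] Y. Sun, E. Uysal-Biyikoglu, and S. Kompella, "Age-optimal updates of multiple information flows," arXiv:1801.02394.

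[6] A. M. Bedewy, Y. Sun, S. Kompella, and N. B. Shroff, "Age-optimal sampling and transmission scheduling in multi-source systems," arXiv:1812.09463.

[7] Z. Jiang, B. Krishnamachari, S. Zhou, and Z. Niu, "Can decentralized status update achieve universally near-optimal age-of-information in wireless multiaccess channels?" arXiv:1803.08189.

[8] I. Kadota and E. Modiano, "Minimizing the age of information in wireless networks with stochastic arrivals," *IEEE Transactions on Mobile Computing*, 2021.

[9] K. Saurav and R. Vaze, "Scheduling to minimize age of information with multiple sources," arXiv:2204.02953.

[10] N. Pappas, J. Gunnarsson, L. Kratz, M. Kountouris, and V. Angelakis, "Age of information of multiple sources with queue management," in *Proc. IEEE ICC*, 2015.

[11] M. Moltafet, M. Leinonen, and M. Codreanu, "Average age of information for a multi-source M/M/1 queueing model with packet management," in *Proc. IEEE ISIT*, 2020.

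[12] N. Akar and E. Karasan, "Scheduling algorithms for age of information differentiation with random arrivals," arXiv:2110.10992.

[13] "Age of information in updating systems with unreliable parallel servers," arXiv:2612.19341.

[14] F. P. Kelly, *Reversibility and Stochastic Networks*. Wiley, 1979.

[15] J. F. C. Kingman, "The effect of queue discipline on waiting time variance," *Proceedings of the Cambridge Philosophical Society*, vol. 58, 1962.

[16] M. Shaked and J. G. Shanthikumar, *Stochastic Orders*. Springer, 2007.

[17] J. D. Esary, F. Proschan, and D. W. Walkup, "Association of random variables, with applications," *Annals of Mathematical Statistics*, vol. 38, 1967.

[18] T. G. Kurtz, "Solutions of ordinary differential equations as limits of pure jump Markov processes," *Journal of Applied Probability*, vol. 7, 1970.
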